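\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Soft}{\operatorname{Softmax}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\errc}{\operatorname{err}_{\mathrm c}}
\newcommand{\erra}{\operatorname{err}_{\mathrm a}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
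\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Global Optimality and Polynomial Sample Complexity of\\ Online Neural Actor-Critic on Continuous State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that an online actor-critic algorithm with single-hidden-layer ReLU networks learns a globally near-optimal policy on continuous state spaces with finitely many actions. The algorithm follows one Markov chain with restarts. For each sample it takes one temporal difference step and one plain policy gradient step, and it explores only through an annealed Tsallis entropy bonus. On Lipschitz Markov decision processes (MDPs) that are episodic, or whose transition laws have bounded densities with respect to the initial law, the last iterate is $\eps$-optimal with a number of samples and hidden units polynomial in $1/\eps$. The episodic case allows deterministic dynamics and a single initial state. For smooth MDPs with exploring starts, the bound is also polynomial in the effective horizon. Without a rate, the algorithm is consistent on every MDP with measurable transitions and bounded rewards. We assume no realisability, Fisher non-degeneracy or spectral gap, and no approximation error remains in the bounds. The proof rests on a transport inequality for the optimality gap along the path of regularised optimal policies, and on the logarithmic length of that path.
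\end{abstract}

\section{Introduction}

An online neural actor-critic algorithm trains two networks on one stream of data. The critic estimates the value of the current policy by temporal difference (TD) learning. The actor uses this estimate to take a stochastic gradient step on the expected return \cite{Konda,Mnih}. The basic theoretical question is whether this procedure finds a good policy, and how many samples it needs, on the continuous state spaces for which neural networks are used.

Lam, Sirignano and Wang \cite{LSW} analysed such an algorithm for finite state spaces. They derived a limit ordinary differential equation (ODE) for wide networks, and proved that its critic converges and that its actor approaches a stationary point. Their global optimality result requires a bound on ratios of visiting measures along the training trajectory, which cannot in general be checked beforehand. They leave general state spaces and ReLU activations open. In particular, their Lyapunov function contains the inverse of the neural tangent kernel (NTK), which is unbounded in infinite dimensions.

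The gap between stationarity and optimality is real. With function approximation, softmax policy gradient can miss the optimum in a three-armed bandit with zero approximation error \cite{Lin}. Even in the tabular case it can take exponential time \cite{Li}.

We show that a suitable entropy bonus removes these obstacles. The actor ascends the sum of a Tsallis entropy and $\lambda$ times the reward, and $\lambda$ is raised linearly from zero. We prove the following for the last iterate of the finite-width stochastic algorithm. Performance is measured by the unregularised return, against the best of all policies.
\begin{enumerate}
\item The algorithm is consistent on every MDP with finitely many actions and bounded rewards (Theorem \ref{thm:universal}). No continuity, ergodicity or coverage is required.
\item On Lipschitz MDPs, polynomially many samples and hidden units in $1/\eps$ suffice, provided that the expected time since the last restart, given the current state, is bounded (Theorem \ref{thm:lipschitz}). This covers every episodic Lipschitz MDP. With a time limit on episodes, a quasi-polynomial bound holds for every Lipschitz MDP (Corollary \ref{cor:all}).
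\item For smooth MDPs with exploring starts, the bound is polynomial jointly in the accuracy, the effective horizon and the constants of the MDP (Theorem \ref{thm:smooth}).
\end{enumerate}
Every hypothesis is a property of the MDP; none concerns the iterates. The polynomials have large degree, and we have not tried to optimise it. Our algorithm uses the bonus in place of the $\epsilon$-greedy exploration of \cite{LSW}, and Remark \ref{rem:diff} lists the other differences.

\subsection{Literature Review: Global Convergence of Actor-critic Algorithms}

\paragraph{ODE limits} The network scaling and the use of a Poisson equation follow \cite{LSW}; see \cite{BMP} for the general method and \cite{Jacot,COB} for the NTK regime. Georgoudios, Sirignano and Spiliopoulos \cite{GSS} extend \cite{LSW} to other scalings. They also treat finite state spaces and obtain stationarity.

\paragraph{Finite time analysis} In the tabular case, single-loop actor-critic methods attain sample complexity of order $\eps^{-2}$ \cite{HC}. For general or neural actors, the bounds in \cite{WCYW,Gaur,NA} have much better exponents than ours. However, they rely on conditions such as Fisher non-degeneracy or control of density ratios, and they contain approximation errors of the actor or critic class. Other results replace the policy gradient step by a natural gradient or mirror descent step \cite{CHS,ZSS}, or by Langevin sampling from a critic fitted in batches \cite{HKSY}. We know of no earlier polynomial bound, free of an error floor, for a plain online neural actor-critic on a nonparametric class of MDPs.

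\paragraph{Policy gradient on continuous spaces} Chen, \v Si\v ska and Szpruch \cite{CSS} prove linear convergence of the exact entropy-regularised gradient flow for log-linear policies with realisable value functions. Ged and Veiga \cite{GV} treat log-linear policies with a finite horizon. In the mean-field scaling, \cite{AL} proves optimality on the assumption that the flow converges, and \cite{KLSS} proves convergence under sufficiently strong regularisation.

\paragraph{Regularisation and annealing} Regularised Bellman equations are developed in \cite{Geist}. Regularisers steeper than the Shannon entropy are known to give polynomial bounds for tabular policy gradient: see \cite{AKLM} for the log-barrier, and \cite{Labbi} for the Tsallis entropy with a matching parametrisation. Entropy annealing for mirror descent is studied in \cite{SSZ}. Following a path of regularised optima is the principle of interior-point methods \cite{NN}.

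\subsection{Our Mathematical Approach}

We first show that the actor is an approximate gradient flow in the reproducing kernel Hilbert space $\Hh$ of the NTK. To control the critic without a spectral gap, we compare it with piecewise constant approximations in $\Hh$ of the moving value function.

The main difficulty is the non-concavity of the actor's objective. A classical path-following argument would keep the actor in a neighbourhood of the regularised optimum on which the objective is well behaved. That neighbourhood is a ball in the supremum norm, and a network need not be accurate at states that it rarely sees. We therefore track only the optimality gap $D$ of the regularised problem.

Let $\delta_\lambda$ be the velocity of the optimal logits as $\lambda$ increases. If the actor's logits were also moved with velocity $\delta_\lambda$, then $D$ would change at a rate essentially proportional to $\|\delta_\lambda\|_\infty D$. This is our transport inequality (Lemma \ref{lem:transport}), and it holds at every policy, however far from optimal. The actor does not make this movement. The cost of omitting it is linear in the policy gradient, up to an approximation error, so the dissipation of the gradient flow absorbs it. Thus $D$ starts at zero, receives a small forcing, and is amplified at most exponentially in the length $\int\|\delta_\lambda\|_\infty d\lambda$ of the path. For the Shannon entropy this length grows linearly in $\lambda$. For the Tsallis entropy it grows logarithmically (Lemma \ref{lem:path}), which gives polynomial bounds.

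\subsection{Organisation of the analysis}

Section \ref{s:alg} defines the algorithm and Section \ref{s:main} states the results. Section \ref{s:limit} reduces the algorithm to a perturbed ODE, which Section \ref{s:ode} analyses. The appendices contain the linearisation and approximation estimates.

\section{Actor-Critic Algorithms}\label{s:alg}

\subsection{Markov Decision Processes}

\begin{assumption}[Standing assumptions on the MDP]\label{as:basic}
The state space $\X\subset\R^{d_x}$ is compact. The action space $\A\subset\R^{d_a}$ has $K$ elements, $2\le K<\infty$. The reward $r:\X\times\A\to[-1,1]$ and the transition kernel $p(dy\,|\,x,a)$ are Borel. The initial law $\rho_0$ is arbitrary, and the discount factor is $\gamma\in(0,1)$.
\end{assumption}

We write $\xi=(x,a)$, $d=d_x+d_a$ and $pv(\xi)=\int v(y)\,p(dy\,|\,\xi)$. Since no continuity is required, any Polish state space is covered once it is encoded by a Borel injection into a cube.

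\subsection{Policy acting on MDP}

A policy is a Borel function $f\ge0$ on $\X\times\A$ with $\sum_af(x,a)=1$. It induces the kernel $p_f(x,dy)=\sum_af(x,a)p(dy\,|\,x,a)$ and the normalised visiting measures
\[
\nu^f=(1-\gamma)\sum_{k\ge0}\gamma^k\rho_0p_f^k,\qquad \mu^f(dx,a)=\nu^f(dx)f(x,a).
\]
Its return is $J(f)=(1-\gamma)^{-1}\int r\,d\mu^f$, and $J^*=\sup_fJ(f)$. We view functions on $\X\times\A$ also as $\R^K$-valued functions on $\X$, so that $(f\cdot V)(x)=\sum_af(x,a)V(x,a)$.

The Tsallis entropy of order $1/2$ of a probability vector $\pi$ is, up to an additive constant,
\[
\Omega(\pi)=2\sum_a\sqrt{\pi_a}\in[2,2\sqrt K].
\]
Fix $\Lambda\ge1$ and put
\[
M=\frac{\Lambda+2\sqrt K}{1-\gamma}.
\]
For $\lambda\in[0,\Lambda]$, the regularised action-value function $V^f_\lambda$ is the bounded solution of
\begin{equation}\label{eq:bellman}
V^f_\lambda=\lambda r+\gamma\,p\big(f\cdot V^f_\lambda+\Omega(f)\big).
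\end{equation}
Both $V^f_\lambda$ and $f\cdot V^f_\lambda+\Omega(f)$ are bounded in absolute value by $M$. For a bounded Borel function $P$ on $\X\times\A$, let $f=\Soft(P)$, that is, $f(x,a)\propto e^{P(x,a)}$. The regularised objective is
\begin{equation}\label{eq:F}
F_\lambda(P)=(1-\gamma)\lambda J(f)+\int\Omega(f)\,d\nu^f=(1-\gamma)\int(I-\gamma p_f)^{-1}\big(\lambda f\cdot r+\Omega(f)\big)\,d\rho_0 .
\end{equation}
It is a smooth function of $(\lambda,P)$ for the supremum norm. Differentiating the resolvent gives the policy gradient formula
\begin{equation}\label{eq:pg}
dF_\lambda(P)[v]=\int G(f,V^f_\lambda)\cdot v\,d\nu^f,\qquad
G(\pi,q)_a=\pi_a(q_a-\pi\cdot q)+\sqrt{\pi_a}-\pi_a\sum_b\sqrt{\pi_b}.
\end{equation}
Note that $\sum_a|G(\pi,q)_a|\le3M$ whenever $\|q\|_\infty\le M$.

\subsection{Online Neural Network Actor-critic Algorithm}\label{ss:alg}

Let $\hat\xi=(x,a,1)$, $\sigma(u)=\max(u,0)$ and $\sigma'=\one_{(0,\infty)}$. Both networks have the form
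\[
\Phi(\vartheta;\xi)=\frac1{\sqrt N}\sum_{i=1}^Nc^i\sigma(w^i\cdot\hat\xi),\qquad\vartheta=(c^i,w^i)_{i\le N},
\]
with $N$ even, and both layers are trained. We use the paired initialisation of \cite{COB}. For $i\le N/2$ the vectors $w^i_0=w^{i+N/2}_0$ are independent standard Gaussians, and $c^i_0=-c_0^{i+N/2}=1$. Thus $\Phi(\vartheta_0;\cdot)=0$. At step $k$, the actor, its policy and the critic are
\[
P_k=\Phi(\theta_k;\cdot),\qquad f_k=f_{\theta_k}=\Soft(P_k),\qquad Q_k=\Phi(\omega_k;\cdot),\qquad \theta_0=\omega_0=\vartheta_0.
\]
Fix an integer $T\ge1$. The number of steps, the critic's relative learning rate and the weight of the reward are
\[
n=NT,\qquad\alpha=N^{1/40},\qquad\lambda_k=\Lambda k/n.
\]
Let $\clip$ denote truncation to $[-M,M]$. Draw $x_0\sim\rho_0$, and repeat the following for $k=0,\dots,n-1$.

\paragraph{Step 1: sampling.} Draw $a_k\sim f_k(x_k,\cdot)$, set $\xi_k=(x_k,a_k)$, and draw $x_k'\sim p(\cdot\,|\,\xi_k)$. With probability $\gamma$ set $x_{k+1}=x_k'$. Otherwise restart from $x_{k+1}\sim\rho_0$.

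\paragraph{Step 2: the critic update.} Take one TD step:
\begin{align*}
\Delta_k&=\lambda_kr(\xi_k)+\gamma\big(f_k\cdot\clip Q_k+\Omega(f_k)\big)(x_k')-Q_k(\xi_k),\\
\omega_{k+1}&=\omega_k+\frac\alpha N\,\Delta_k\nabla\Phi(\omega_k;\xi_k).
\end{align*}

\paragraph{Step 3: the actor update.} Take one policy gradient step:
\[
\theta_{k+1}=\theta_k+\frac1N\Big[\clip(Q_k(\xi_k))\,\nabla_\theta\log f_{\theta_k}(\xi_k)+\nabla_\theta\,\Omega\big(f_{\theta_k}(x_k,\cdot)\big)\Big].
\]
The output is the last policy $f_n$.

\begin{remark}\label{rem:diff}
Besides the entropy bonus, the algorithm differs from that of \cite{LSW} in its ReLU activation, paired initialisation, learning rates and clipping. It clips the TD target, as \cite{LSW} suggest for ReLU networks. It also trains both networks on the restarted chain of \cite{Konda}, which \cite{LSW} use for the actor only.
\end{remark}

\section{Main Result}\label{s:main}

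Throughout, $C$ and $c$ are positive constants that depend only on the sets $\X$ and $\A$ and may change between occurrences. For a standard Gaussian vector $w\in\R^{d+1}$, the NTK is
\[
A(\xi,\xi')=\E\big[\sigma(w\cdot\hat\xi)\sigma(w\cdot\hat\xi')+\sigma'(w\cdot\hat\xi)\sigma'(w\cdot\hat\xi')\,\hat\xi\cdot\hat\xi'\big].
\]
Let $\Hh$ be its reproducing kernel Hilbert space on $\X\times\A$. By \eqref{eq:pg}, the derivative of $F_\lambda$ in directions from $\Hh$ is represented by
\[
\nabla F_\lambda(P)=\int\sum_aG(f,V^f_\lambda)(x,a)\,A(\cdot,(x,a))\,\nu^f(dx)\in\Hh .
\]

\begin{theorem}[Limit ODE and critic convergence]\label{thm:limit}
Let Assumption \ref{as:basic} hold, fix $\Lambda$ and $T$, and put $\lambda(t)=\Lambda t/T$. The equation
\begin{equation}\label{eq:ode}
\frac{d}{dt}P^\infty_t=\nabla F_{\lambda(t)}(P^\infty_t),\qquad P_0^\infty=0,
\end{equation}
has a unique solution in $\Hh$ on $[0,T]$. As $N\to\infty$, in probability,
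\[
\sup_{t\le T}\|P_{\lfloor Nt\rfloor}-P^\infty_t\|_\infty\to0,\qquad\frac1n\sum_{k<n}\big\|Q_k-V^{f_k}_{\lambda_k}\big\|^2_{L^2(\mu^{f_k})}\to0 .
\]
\end{theorem}

In the remaining results, $\eps\in(0,1/2]$ is the target accuracy and
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{2\sqrt K+1}{(1-\gamma)\eps}.
\end{equation}

\begin{theorem}[Universal consistency]\label{thm:universal}
For every MDP satisfying Assumption \ref{as:basic} and every $\eps$, there is a $T_0$ with the following property. For each $T\ge T_0$ and all sufficiently large $N$,
\[
\E\,[J^*-J(f_n)]\le\eps .
\]
\end{theorem}

No rate is possible in this generality, since binary classification is a special case \cite[Chapter 7]{DGL}. To obtain rates we introduce two parameters of the MDP.

\begin{definition}
Let $L,\tau\ge1$. The MDP is \emph{$L$-Lipschitz} if, for all $x,x',a$,
\[
|r(x,a)-r(x',a)|\le L|x-x'|,\qquad \mathcal W_1\big(p(\cdot\,|\,x,a),p(\cdot\,|\,x',a)\big)\le L|x-x'|,
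\]
where $\mathcal W_1$ is the Wasserstein distance. It has \emph{mean age at most $\tau$} if, for every policy $f$,
\begin{equation}\label{eq:age}
(1-\gamma)\sum_{k\ge0}k\gamma^k\rho_0p_f^k\le\tau\,\nu^f .
\end{equation}
\end{definition}

The Lipschitz class is standard \cite{Hinderer} and contains deterministic Lipschitz dynamics. Condition \eqref{eq:age} says that, for the restarted chain in equilibrium, the expected time since the last restart given the current state is at most $\tau$. It involves no comparison with an optimal policy.

\begin{proposition}\label{prop:age}
Condition \eqref{eq:age} holds in each of the following cases.
\begin{enumerate}
\item The MDP is episodic: under every policy, the state no longer changes after step $H$. Here $\rho_0$ is arbitrary and $\tau=H+(1-\gamma)^{-1}$.
\item Either $p(\cdot\,|\,\xi)\le\kappa\rho_0$ for all $\xi$, or $p(\cdot\,|\,\xi)\le\kappa\,p(\cdot\,|\,\xi')$ for all $\xi,\xi'$. Here $\tau=(1-\gamma)^{-1}\log\frac{e\kappa}{\gamma(1-\gamma)}$.
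\end{enumerate}
\end{proposition}

\begin{proof}
For every integer $m\ge0$,
\begin{equation}\label{eq:tail}
(1-\gamma)\sum_{k>m}(k-m)\gamma^k=\frac{\gamma^{m+1}}{1-\gamma}.
\end{equation}
In the first case take $m=H$, and use $\rho_0p_f^k=\rho_0p_f^H\le\gamma^{-H}\nu^f$ for $k\ge H$. In the second case, $\nu^f\ge(1-\gamma)(\rho_0+\gamma\rho_0p_f)$ gives $\rho_0p_f^k\le\kappa'\nu^f$ for all $k$, where $\kappa'=\kappa/(\gamma(1-\gamma))$. Take $m=\lfloor(1-\gamma)^{-1}\log\kappa'\rfloor$, so that $\kappa'\gamma^{m+1}\le1$.
\end{proof}

\begin{theorem}[Polynomial sample complexity]\label{thm:lipschitz}
Suppose that the MDP is $L$-Lipschitz and has mean age at most $\tau$. Put $\beta=\frac{1-\gamma}{2\log(eL)}$. Then $\E\,[J^*-J(f_n)]\le\eps$ whenever
\[
T\ge\Big(\frac{L}{(1-\gamma)\eps}\Big)^{\frac{C\tau}{(1-\gamma)\beta}},\qquad N\ge T^{C/\beta}.
\]
\end{theorem}

Thus, for fixed $\gamma$, $L$ and $\tau$, the width $N$ and the number of samples $NT$ can be taken polynomial in $1/\eps$. The condition on the age can be dropped at a quasi-polynomial cost.

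\begin{corollary}[All Lipschitz MDPs]\label{cor:all}
Suppose only that the MDP is $L$-Lipschitz. End each episode after $H=\lceil(1-\gamma)^{-1}\log\frac1{(1-\gamma)\eps}\rceil$ steps, and give the elapsed fraction of the episode to the networks as an extra input. Then there are $N$ and $T$ with $NT\le\exp(C'\log^3(1/\eps))$ for which the output has expected return at least $J^*-3\eps$ in the original MDP. The constant $C'$ depends only on $\X,\A,\gamma$ and $L$.
\end{corollary}

Under stronger regularity, the degree of the polynomial no longer depends on the horizon.

\begin{theorem}[Polynomial dependence on the horizon]\label{thm:smooth}
Let $L,\kappa\ge1$, and suppose the following.
\begin{enumerate}
\item For each $a$ and each Borel $v$ with $\|v\|_\infty\le1$, the functions $r(\cdot,a)$ and $pv(\cdot,a)$ have extensions of norm at most $L$ in $C_b^{d+3}(\R^{d_x})$.
\item For all $x\in\X$ and $u\in(0,1]$, we have $\rho_0\{x':|x'-x|\le u\}\ge u^{d_x}/\kappa$.
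\end{enumerate}
Then $\E\,[J^*-J(f_n)]\le\eps$ whenever
\[
T\ge\Big(\frac{\kappa L}{(1-\gamma)\eps}\Big)^{C},\qquad N\ge T^C .
\]
\end{theorem}

\section{Derivation of the limit ODE}\label{s:limit}

We write $u\lesssim v$ for $u\le M^Cv$. Since $M\ge\max(2,\Lambda,(1-\gamma)^{-1})$, this notation absorbs constants and fixed powers of $\Lambda$ and $(1-\gamma)^{-1}$.

The maps $P\mapsto\Soft(P)$ and $P\mapsto\sqrt{\Soft(P)}$ have bounded derivatives, and $(I-\gamma p_f)^{-1}$ has norm at most $M$. The resolvent identity therefore gives, for $f=\Soft(P)$ and $f'=\Soft(P')$,
\begin{equation}\label{eq:lip}
\|V^f_\lambda-V^{f'}_{\lambda'}\|_\infty+\|\nabla F_\lambda(P)-\nabla F_{\lambda'}(P')\|_\Hh\lesssim|\lambda-\lambda'|+\|P-P'\|_\infty .
\end{equation}
The probability that $w\cdot\hat\xi$ and $w\cdot\hat\xi'$ differ in sign is at most $C|\xi-\xi'|$. Hence $\|A(\cdot,\xi)-A(\cdot,\xi')\|_\Hh^2\le C|\xi-\xi'|$. It follows that $\Hh$ is separable and that, for $h\in\Hh$,
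\begin{equation}\label{eq:embed}
\|h\|_\infty\le C\|h\|_\Hh,\qquad|h(\xi)-h(\xi')|\le C\|h\|_\Hh|\xi-\xi'|^{1/2}.
\end{equation}

\subsection{Evolution of the Prelimit Processes}

The following lemma is a form of the usual NTK linearisation. We write $\|m\|$ for the total variation of a signed measure.

\begin{lemma}\label{lem:lin}
There is an event $E_N$, determined by $\vartheta_0$ and of probability at least $1-CN^{-1/4}$, on which the following holds. Let $m_0,\dots,m_{k-1}$ be any finitely supported signed measures on $\X\times\A$ with $\sum_j\|m_j\|\le N^{1/8}$, and let $\vartheta_{j+1}=\vartheta_j+\int\nabla\Phi(\vartheta_j;\xi)\,m_j(d\xi)$. Then, for $j<k$,
\[
\Big\|\Phi(\vartheta_{j+1};\cdot)-\Phi(\vartheta_j;\cdot)-\int A(\cdot,\xi)\,m_j(d\xi)\Big\|_\infty\le CN^{-1/8}\|m_j\| .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:lin}.
\end{proof}

For the rest of this section we fix an initialisation in $E_N$, and write $\E_0$ for the expectation over the samples. We also assume that
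\begin{equation}\label{eq:large}
\alpha\ge C_0MT
\end{equation}
for a sufficiently large constant $C_0$. Define elements of $\Hh$ by
\[
\bar Q_k=\frac\alpha N\sum_{j<k}\Delta_jA(\cdot,\xi_j),\qquad\bar P_k=\frac1N\sum_{j<k}\sum_a\tilde G_{j,a}A(\cdot,(x_j,a)),
\]
where, with $\pi=f_j(x_j,\cdot)$,
\[
\tilde G_{j,a}=\clip(Q_j(\xi_j))\big(\one_{\{a=a_j\}}-\pi_a\big)+\sqrt{\pi_a}-\pi_a\sum_b\sqrt{\pi_b}.
\]
The coefficients $\Delta_j$ and $\tilde G_{j,a}$ are those of the actual finite-width algorithm.

\begin{lemma}[A priori bounds]\label{lem:apriori}
For $k\le n$, on every sample path,
\begin{gather}
\|P_k-\bar P_k\|_\infty+\|Q_k-\bar Q_k\|_\infty\le C\alpha^{-3},\qquad\|\bar P_k\|_\Hh\le C_1MT,\label{eq:close}\\
\|\bar Q_k\|_\Hh^2+\frac{\alpha}{2N}\sum_{j<k}\Delta_j^2\le8M^2\alpha T,\label{eq:energy}
\end{gather}
where $C_1$ depends only on $\X$ and $\A$. Moreover, for $k<n$,
\[
\|Q_k\|_\infty+|\Delta_k|\le C\alpha^{3/2},\qquad\|P_{k+1}-P_k\|_\infty\le \frac{CM}N,\qquad\|Q_{k+1}-Q_k\|_\infty\le \frac{C\alpha^{5/2}}N .
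\]
\end{lemma}

\begin{proof}
The actor update has the form in Lemma \ref{lem:lin}, with masses $\tilde G_{j,a}/N$ at the points $(x_j,a)$. Here $\|m_j\|\le3M/N$, so the total mass is at most $3MT\le\alpha$. As $N^{1/8}=\alpha^5$, the claims about the actor follow.

For the critic, suppose inductively that $\|Q_j-\bar Q_j\|_\infty\le1$ for $j<k$. The TD target $\Delta_j+Q_j(\xi_j)$ is bounded in absolute value by $\Lambda+\gamma(M+2\sqrt K)\le M$. Hence $Y_j=\Delta_j+\bar Q_j(\xi_j)$ satisfies $|Y_j|\le2M$. By the reproducing property,
\begin{equation}\label{eq:step}
\frac N\alpha\big(\|\bar Q_{j+1}\|_\Hh^2-\|\bar Q_j\|_\Hh^2\big)=2\Delta_j\bar Q_j(\xi_j)+\frac\alpha NA(\xi_j,\xi_j)\Delta_j^2 .
\end{equation}
Since $\alpha A(\xi_j,\xi_j)\le N$, the right side is at most $2\Delta_jY_j-\Delta_j^2\le8M^2-\Delta_j^2/2$. Summation gives \eqref{eq:energy}. By Cauchy--Schwarz, $\frac\alpha N\sum_{j<k}|\Delta_j|\le4M\alpha T\le\alpha^2$. Lemma \ref{lem:lin} then gives $\|Q_k-\bar Q_k\|_\infty\le C\alpha^{-3}\le1$, which closes the induction. The remaining bounds follow from \eqref{eq:embed}, \eqref{eq:large} and Lemma \ref{lem:lin}.
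\end{proof}

\subsection{Poisson Equation}

Let $\F_k$ be the history up to and including $x_k$, before $a_k$ is drawn. Write $\nu_k=\nu^{f_k}$ and $\mu_k=\mu^{f_k}$.

\begin{lemma}\label{lem:poisson}
For $k<n$, let $\varphi_k$ be an $\F_k$-measurable random function from $\X$ to a separable Hilbert space. Let $g_k$ be $\F_{k+1}$-measurable with $\E_0[g_k\,|\,\F_k]=\varphi_k(x_k)$. Suppose that $\|g_k\|\le b$, $\|\varphi_k\|_\infty\le b$ and $\sum_k\|\varphi_{k+1}-\varphi_k\|_\infty\le v$ for deterministic $b$ and $v$. Then
\[
\E_0\max_{k\le n}\Big\|\sum_{j<k}\Big(g_j-\int\varphi_j\,d\nu_j\Big)\Big\|\lesssim b\sqrt n+v+bT .
\]
\end{lemma}

\begin{proof}
Let $u_k=(I-\gamma p_{f_k})^{-1}\varphi_k$, so that $(1-\gamma)\int u_k\,d\rho_0=\int\varphi_k\,d\nu_k$. Given $\F_k$, the law of $x_{k+1}$ is $\gamma p_{f_k}(x_k,\cdot)+(1-\gamma)\rho_0$. Thus $u_k$ solves the Poisson equation
\[
u_k(x_k)-\E_0[u_k(x_{k+1})\,|\,\F_k]=\varphi_k(x_k)-\int\varphi_k\,d\nu_k .
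\]
It follows that $g_k-\int\varphi_k\,d\nu_k$ equals $u_k(x_k)-u_k(x_{k+1})$ plus a martingale difference of norm $\lesssim b$. By Doob's inequality, the martingale contributes $\lesssim b\sqrt n$. The resolvent identity and Lemma \ref{lem:apriori} give $\|u_{k+1}-u_k\|_\infty\lesssim\|\varphi_{k+1}-\varphi_k\|_\infty+b/N$. After summation by parts, the other terms therefore contribute $\lesssim b+v+bT$.
\end{proof}

\subsection{Critic Convergence}

We measure approximation errors in the seminorm
\[
\|v\|_*=\sup_f\Big(\int\max_a|v(x,a)|^2\,\nu^f(dx)\Big)^{1/2}\le\|v\|_\infty ,
\]
where the supremum is over all policies. The approximation error relevant to the critic is
\[
\errc(R)=\sup_{\lambda\in[0,\Lambda],\ \|P\|_\Hh\le C_1MT}\ \ \inf_{\|h\|_\Hh\le R}\big\|V_\lambda^{\Soft(P)}-h\big\|_* .
\]
Lemma \ref{lem:errors} shows that it tends to zero as $R\to\infty$, for every MDP.

\begin{proposition}\label{prop:critic}
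Let $V_k=V^{f_k}_{\lambda_k}$ and $e_k=Q_k-V_k$. Then
\[
\E_0\,\frac1n\sum_{k<n}\|e_k\|^2_{L^2(\mu_k)}\lesssim\errc(\alpha^{1/8})^2+T\alpha^{-1/8}.
\]
\end{proposition}

\begin{proof}
Put $R=\alpha^{1/8}$, and write $\|\cdot\|_k$ for the norm of $L^2(\mu_k)$. Divide the steps into at most $2T\alpha^{1/4}$ consecutive blocks of length at most $\lceil N\alpha^{-1/4}\rceil$. At the first step $j$ of a block, choose $h$ with $\|h\|_\Hh\le R$ and
\[
\big\|V_{\lambda_j}^{\Soft(\bar P_j)}-h\big\|_*\le\errc(R)+\alpha^{-1}.
\]
Taking the first suitable element of a countable dense set makes this choice $\F_j$-measurable. Set $h_k=h$ throughout the block. By \eqref{eq:lip} and Lemma \ref{lem:apriori},
\begin{equation}\label{eq:comparator}
\|V_k-h_k\|_k\lesssim\errc(R)+\alpha^{-1/4}.
\end{equation}
We estimate the average of $g_k=\Delta_k\,(Q_k-h_k)(\xi_k)$ from both sides.

\emph{Lower bound.} By \eqref{eq:energy}, $\frac1n\sum_k\Delta_k^2\le16M^2$. Summing \eqref{eq:step} and using \eqref{eq:close}, we obtain
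\[
\frac1n\sum_k\Delta_kQ_k(\xi_k)\ge-CM^2\frac\alpha N-CM\alpha^{-3}.
\]
The sum of $\frac\alpha N\Delta_kh_k(\xi_k)$ over a block is the inner product of $h$ with the increment of $\bar Q$ over that block. By \eqref{eq:energy}, it is at most $6RM\sqrt{\alpha T}$. We sum over the blocks and divide by $\alpha T$. Together these bounds give
\begin{equation}\label{eq:lower}
-\frac1n\sum_kg_k\lesssim T\alpha^{-1/8}.
\end{equation}

\emph{Upper bound.} Let $\tilde e_k=\clip Q_k-V_k$. As $|V_k|\le M$, we have $|\tilde e_k|\le|e_k|$. By \eqref{eq:bellman}, the conditional mean of $\Delta_k$ given $\F_k$ and $a_k$ is $\bar\Delta_k(\xi_k)$, where $\bar\Delta_k=-e_k+\gamma\,p(f_k\cdot\tilde e_k)$. Hence $\E_0[g_k\,|\,\F_k]=\varphi_k(x_k)$ with $\varphi_k=f_k\cdot\big(\bar\Delta_k(Q_k-h_k)\big)$.

Since $\gamma\nu_kp_{f_k}\le\nu_k$, Jensen's inequality gives $\|\gamma\,p(f_k\cdot\tilde e_k)\|_k\le\sqrt\gamma\,\|e_k\|_k$. This is the usual contraction property of on-policy TD learning \cite{TVR}. As $1-\sqrt\gamma\ge1/(2M)$,
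\begin{equation}\label{eq:upper}
\int\varphi_k\,d\nu_k\le-(1-\sqrt\gamma)\|e_k\|_k^2+2\|e_k\|_k\|V_k-h_k\|_k\le-\frac{\|e_k\|_k^2}{4M}+4M\|V_k-h_k\|_k^2 .
\end{equation}
By Lemma \ref{lem:apriori}, $g_k$ and $\varphi_k$ are bounded by $b=C\alpha^3$, and $\|\varphi_{k+1}-\varphi_k\|_\infty\lesssim\alpha^4/N$ inside a block. Including the jumps between blocks, Lemma \ref{lem:poisson} applies with $v\lesssim\alpha^5$. Since $n\ge\alpha^{40}$, it yields
\[
\E_0\Big|\frac1n\sum_k\Big(g_k-\int\varphi_k\,d\nu_k\Big)\Big|\lesssim\alpha^{-1}.
\]
Combining this with \eqref{eq:comparator}, \eqref{eq:lower} and \eqref{eq:upper} proves the proposition.
\end{proof}

\subsection{Identification of the Limit}

\begin{proposition}\label{prop:flow}
There are a random Lipschitz path $y:[0,T]\to\Hh$ with $y_0=0$ and a random variable $\varrho\ge0$ such that
\[
\|P_{\lfloor Nt\rfloor}-y_t\|_\infty\le\varrho\ \text{ for all }t,\qquad\|\dot y_t-\nabla F_{\lambda(t)}(y_t)\|_\Hh\le\varrho\ \text{ for almost all }t,
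\]
and $\E_0\varrho\lesssim T\errc(\alpha^{1/8})+T^2\alpha^{-1/16}$.
\end{proposition}

\begin{proof}
Define $y_t=\int_0^t\nabla F_{\lambda_{\lfloor Ns\rfloor}}(P_{\lfloor Ns\rfloor})\,ds$. Apply Lemma \ref{lem:poisson} to
\[
g_k=N(\bar P_{k+1}-\bar P_k),\qquad\varphi_k(x)=\sum_aG(f_k,\clip Q_k)(x,a)\,A(\cdot,(x,a)),
\]
for which $b\lesssim1$ and $v\lesssim T\alpha^{5/2}$. Since $\sum_a|G(\pi,q)_a-G(\pi,q')_a|\le2\sum_a\pi_a|q_a-q_a'|$, we also have
\[
\Big\|\int\varphi_k\,d\nu_k-\nabla F_{\lambda_k}(P_k)\Big\|_\Hh\le C\|e_k\|_{L^2(\mu_k)}.
\]
Therefore
\[
\E_0\max_{k\le n}\|\bar P_k-y_{k/N}\|_\Hh\lesssim\alpha^{-1}+T\Big(\E_0\frac1n\sum_k\|e_k\|^2_{L^2(\mu_k)}\Big)^{1/2}.
\]
Proposition \ref{prop:critic}, \eqref{eq:close} and $\|\dot y_t\|_\Hh\lesssim1$ now give the required bound on $\sup_t\|P_{\lfloor Nt\rfloor}-y_t\|_\infty$. The bound on $\dot y_t-\nabla F_{\lambda(t)}(y_t)$ follows from it and \eqref{eq:lip}.
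\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
By \eqref{eq:lip} and \eqref{eq:embed}, the vector field in \eqref{eq:ode} is globally Lipschitz on $\Hh$, so there is a unique solution. For fixed $\Lambda$ and $T$, Gronwall's inequality bounds $\sup_t\|y_t-P_t^\infty\|_\Hh$ by a fixed multiple of $\varrho$. As $N\to\infty$, condition \eqref{eq:large} eventually holds, $\mathbb P(E_N)\to1$, and $\errc(\alpha^{1/8})\to0$ by Lemma \ref{lem:errors}. Propositions \ref{prop:critic} and \ref{prop:flow} give the result.
\end{proof}

\section{Analysis of the limiting ODE}\label{s:ode}

\subsection{The Path of Regularised Optimal Policies}

For $q\in\R^K$, let $\Omega^*(q)=\max_\pi\{\pi\cdot q+\Omega(\pi)\}$. The maximiser is $\pi_a=s_a^2$, where
\begin{equation}\label{eq:s}
s_a=s_a(q)=\frac1{\ell-q_a},
\end{equation}
and $\ell>\max_aq_a$ is determined by $\sum_as_a^2=1$. Implicit differentiation gives
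\begin{equation}\label{eq:ds}
\frac{\partial s_a}{\partial q_b}=s_a^2\big(\one_{\{a=b\}}-\varpi_b\big),\qquad\varpi_b=\frac{s_b^3}{\sum_{b'}s_{b'}^3}.
\end{equation}
Since $0<s_a\le1$ and $\sum_bs_b^3\ge K^{-1/2}$, every derivative of $s$ and $\varpi$ is bounded on $\R^K$. The gradient of $\Omega^*$ is the probability vector $(s_a^2)_a$, so $\Omega^*$ is $1$-Lipschitz for the maximum norm.

Consequently the equation $V=\lambda r+\gamma\,p\,\Omega^*(V)$ has a unique bounded Borel solution $V^*_\lambda$. Define
\[
f^*_\lambda(x,a)=s_a\big(V_\lambda^*(x,\cdot)\big)^2,\qquad P^*_\lambda=\log(Kf^*_\lambda).
\]
Then $V^*_\lambda=V_\lambda^{f^*_\lambda}$ and $f^*_\lambda=\Soft(P^*_\lambda)$. The function $V_0^*$ is constant, so $P_0^*=0$. Let $W_\lambda$ be the unregularised action-value function of $f^*_\lambda$, which solves $W_\lambda=r+\gamma\,p(f^*_\lambda\cdot W_\lambda)$.

\begin{lemma}[Logarithmic length of the path]\label{lem:path}
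The map $\lambda\mapsto P^*_\lambda$ is continuously differentiable in the supremum norm. With $s$ and $\varpi$ evaluated at $V^*_\lambda(x,\cdot)$, its derivative is
\begin{equation}\label{eq:delta}
\delta_\lambda(x,a)=2s_a\big(W_\lambda(x,a)-\varpi\cdot W_\lambda(x,\cdot)\big),
\end{equation}
and
\[
\|\delta_\lambda\|_\infty\le\frac{10\sqrt K}{(1-\gamma)(1+\lambda)} .
\]
\end{lemma}

\begin{proof}
The map $(\lambda,V)\mapsto V-\lambda r-\gamma\,p\,\Omega^*(V)$ is continuously differentiable on bounded Borel functions. Its derivative in $V$ is within distance $\gamma$ of the identity. By the implicit function theorem, $V^*_\lambda$ is continuously differentiable with derivative $W_\lambda$. Formula \eqref{eq:delta} follows from \eqref{eq:ds}, and it gives $|\delta_\lambda|\le4/(1-\gamma)$.

Fix $x$ and write $q=V^*_\lambda(x,\cdot)=\lambda W_\lambda(x,\cdot)+u$. The vector $u$ is the discounted future bonus, so its entries lie in $[0,2\sqrt K/(1-\gamma)]$. By \eqref{eq:s},
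\[
|s_a(q_a-\varpi\cdot q)|=\Big|\frac{s_a}{\sum_bs_b^3}-1\Big|\le\sqrt K .
\]
Hence $\lambda|\delta_\lambda|\le2\sqrt K+4\sqrt K/(1-\gamma)$. Adding the two bounds proves the lemma.
\end{proof}

Define the optimality gap $D_\lambda(P)=F_\lambda(P^*_\lambda)-F_\lambda(P)$. The Bregman divergence of $-\Omega$ is
\[
B(\pi,\pi^*)=\sum_a\frac{(\sqrt{\pi_a}-\sqrt{\pi_a^*})^2}{\sqrt{\pi_a^*}} .
\]
The next identity is a regularised form of the performance difference lemma \cite{KL}.

\begin{lemma}\label{lem:gap}
Let $f=\Soft(P)$. Then $0\le B(f,f^*_\lambda)\le2M$, and
\[
D_\lambda(P)=\int B(f,f_\lambda^*)\,d\nu^f,\qquad J^*-J(f)\le\frac{2\sqrt K+D_\Lambda(P)}{(1-\gamma)\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $\bar V=\Omega^*(V^*_\lambda)$. For any policy $g$, formula \eqref{eq:s} gives $B(g,f^*_\lambda)=\bar V-g\cdot V^*_\lambda-\Omega(g)\le2M$. Now $g\cdot V^*_\lambda=\lambda g\cdot r+\gamma p_g\bar V$ and $\nu^g-\gamma\nu^gp_g=(1-\gamma)\rho_0$. Therefore
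\[
\int B(g,f^*_\lambda)\,d\nu^g=(1-\gamma)\int\bar V\,d\rho_0-(1-\gamma)\lambda J(g)-\int\Omega(g)\,d\nu^g .
\]
Taking $g=f^*_\lambda$ shows that the first term on the right is $F_\lambda(P^*_\lambda)$. Taking $g=f$ gives the identity. For arbitrary $g$ we obtain $F_\Lambda(P_\Lambda^*)\ge(1-\gamma)\Lambda J(g)$. The last claim follows, because $F_\Lambda(P)\le(1-\gamma)\Lambda J(f)+2\sqrt K$.
\end{proof}

\subsection{The Transport Inequality}

For $f=\Soft(P)$, define the gap weighted by age,
\[
\hat D_\lambda(P)=(1-\gamma)\sum_{k\ge0}k\gamma^k\int B(f,f^*_\lambda)\,d(\rho_0p_f^k).
\]
Under \eqref{eq:age} we have $\hat D_\lambda\le\tau D_\lambda$. For every MDP, \eqref{eq:tail} gives
\begin{equation}\label{eq:Dhat}
\hat D_\lambda\le mD_\lambda+\frac{2M\gamma^{m+1}}{1-\gamma}\qquad\text{for all integers }m\ge0 .
\end{equation}

\begin{lemma}[Transport inequality]\label{lem:transport}
For every bounded Borel function $P$ and every $\lambda\in[0,\Lambda]$,
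\[
\big|\partial_\lambda D_\lambda(P)-dF_\lambda(P)[\delta_\lambda]\big|\le\|\delta_\lambda\|_\infty\big(5K^{1/4}D_\lambda(P)+2\hat D_\lambda(P)\big).
\]
\end{lemma}

\begin{proof}
The expression inside the absolute value is the derivative at $u=0$ of
\[
D_{\lambda+u}\big(P+P^*_{\lambda+u}-P^*_\lambda\big).
\]
Along this curve, the logits of $f$ and of $f^*_\lambda$ both move with velocity $\delta_\lambda$. We use Lemma \ref{lem:gap} and differentiate the measure and the integrand separately.

\emph{The measure.} The law $\rho_0p_f^k$ depends on $f$ through $k$ action probabilities. Each has logarithmic derivative at most $2\|\delta_\lambda\|_\infty$ in absolute value. This part is therefore bounded by $2\|\delta_\lambda\|_\infty\hat D_\lambda(P)$.

\emph{The integrand.} Fix $x$. Write $\pi=f(x,\cdot)$, $\pi^*=f^*_\lambda(x,\cdot)$, $v=\delta_\lambda(x,\cdot)$, $s_a=\sqrt{\pi^*_a}$ and $\eta_a=\sqrt{\pi_a/\pi^*_a}$. Then $B=\sum_as_a(\eta_a-1)^2$. The logarithmic derivative of $s_a$ is $(v_a-\pi^*\cdot v)/2$. That of $\eta_a$ is $-(\pi-\pi^*)\cdot v/2$, which does not depend on $a$. Hence
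\[
\frac{dB}{du}=\frac12\sum_as_a(\eta_a-1)^2(v_a-\pi^*\cdot v)-\big((\pi-\pi^*)\cdot v\big)\Big(B+\sum_as_a(\eta_a-1)\Big).
\]
The first term is at most $\|v\|_\infty B$ in absolute value. By Cauchy--Schwarz,
\[
\|\pi-\pi^*\|_1\le2\min(1,\sqrt B),\qquad\Big|\sum_as_a(\eta_a-1)\Big|\le K^{1/4}\sqrt B .
\]
Thus $|dB/du|\le(3+2K^{1/4})\|v\|_\infty B$. Integration against $\nu^f$ completes the proof.
\end{proof}

Call a Lipschitz path $y:[0,T]\to\Hh$ \emph{admissible} if $y_0=0$ and $\|\dot y_t-\nabla F_{\lambda(t)}(y_t)\|_\Hh\le1/T$ for almost all $t$. Along such a path, write $D(t)=D_{\lambda(t)}(y_t)$ and $\hat D(t)=\hat D_{\lambda(t)}(y_t)$. The approximation error relevant to the actor is
\[
\erra(R)=\sup_{\lambda\in[0,\Lambda]}\ \inf_{\|h\|_\Hh\le R}\|\delta_\lambda-h\|_* .
\]
It does not depend on $T$ or on the path.

\begin{proposition}\label{prop:energy}
For every admissible path, every $R\ge1$ and every $t\le T$,
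\begin{equation}\label{eq:main}
D(t)\le\mathcal E+\int_0^t\psi(u)\big(D(u)+\hat D(u)\big)\,du,
\end{equation}
where
\[
\mathcal E=3M^2\Big(\erra(R)+\frac{R^2}T\Big),\qquad\psi(u)=\frac{C\Lambda}{(1-\gamma)(1+\lambda(u))\,T}.
\]
In particular, $\Gamma:=\int_0^T\psi(u)\,du=C(1-\gamma)^{-1}\log(1+\Lambda)$ does not depend on $T$.
\end{proposition}

\begin{proof}
Since $y_0=P^*_0$, we have $D(0)=0$. Let $g=\|\nabla F_{\lambda(t)}(y_t)\|_\Hh$. Split $\delta_{\lambda(t)}$ into an element of $\Hh$ of norm at most $R$ and a remainder. Then \eqref{eq:pg} gives
\[
dF_{\lambda(t)}(y_t)[\delta_{\lambda(t)}]\le Rg+3M\erra(R).
\]
By the chain rule and Lemmas \ref{lem:path} and \ref{lem:transport}, for almost all $t$,
\begin{align*}
\dot D(t)&=\frac\Lambda T\,\partial_\lambda D_{\lambda(t)}(y_t)-\langle\nabla F_{\lambda(t)}(y_t),\dot y_t\rangle_\Hh\\
&\le\psi(t)\big(D(t)+\hat D(t)\big)+\frac{3M\Lambda}T\erra(R)+\frac{\Lambda R+1}T\,g-g^2 .
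\end{align*}
The last two terms sum to at most $(\Lambda R+1)^2/(4T^2)\le M^2R^2/T^2$. Integrating gives \eqref{eq:main}.
\end{proof}

\subsection{Actor Convergence}

From now on, $\Lambda$ is given by \eqref{eq:Lambda}, so that $M\le C(1-\gamma)^{-2}\eps^{-1}$. The following lemma transfers bounds for admissible paths to the algorithm.

\begin{lemma}\label{lem:reduce}
Suppose that $D(T)\le1/2$ for every admissible path. Suppose also that, for a sufficiently large constant $C$,
\begin{equation}\label{eq:Ncond}
M^C\big(T^2\errc(\alpha^{1/8})+T^3\alpha^{-1/16}\big)\le1 .
\end{equation}
Then $\E\,[J^*-J(f_n)]\le\eps$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:Ncond} implies \eqref{eq:large}. On $E_N\cap\{\varrho\le1/T\}$, the path of Proposition \ref{prop:flow} is admissible, so $D_\Lambda(P_n)\le1/2+3M\varrho$. Elsewhere, $D_\Lambda(P_n)\le2M$. By Markov's inequality, Proposition \ref{prop:flow} and \eqref{eq:Ncond},
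\[
\E D_\Lambda(P_n)\le\frac12+5MT\,\E[\varrho\one_{E_N}]+CMN^{-1/4}\le1 .
\]
Now apply Lemma \ref{lem:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Let $\Psi(u)=u\log(2eM/u)$, with $\Psi(0)=0$. On $[0,2M]$ this function is increasing and at least $u$. If $D>0$, choosing $m=\lfloor(1-\gamma)^{-1}\log(2M/D)\rfloor$ in \eqref{eq:Dhat} gives $D+\hat D\le2M\Psi(D)$. If $D=0$, then $\hat D=0$ as well. Thus, along any admissible path,
\[
D(t)\le U(t):=\mathcal E+2M\int_0^t\psi(u)\Psi(D(u))\,du .
\]
As long as $U\le2M$, the function $l=\log(2eM/U)$ satisfies $\dot l\ge-2M\psi\,l$. Therefore
\[
U(t)\le2eM\Big(\frac{\mathcal E}{2eM}\Big)^{\exp(-2M\Gamma)} .
\]
Take $R=T^{1/3}$. By Lemma \ref{lem:errors}(1), $\mathcal E\to0$ as $T\to\infty$, while $M$ and $\Gamma$ stay fixed. For all large $T$ the right side is at most $1/2$. Then $U$ never reaches $2M$, and $D(T)\le1/2$. For each such $T$, Lemma \ref{lem:errors}(1) shows that \eqref{eq:Ncond} holds for all large $N$. Lemma \ref{lem:reduce} completes the proof.
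\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lipschitz}]
Here $\hat D\le\tau D$, so \eqref{eq:main} and Gronwall's inequality give $D(T)\le\mathcal Ee^{2\tau\Gamma}$. Take $R=T^{1/3}$ and use Lemma \ref{lem:errors}(2). This gives
\[
D(T)\le M^{C\tau/(1-\gamma)}L^2\,T^{-\beta/(3(d+3))},
\]
which is at most $1/2$ under the stated condition on $T$. By the same lemma, the left side of \eqref{eq:Ncond} is at most $M^CL^2T^4N^{-\beta/(320(d+3))}$. Since $T\ge LM$, this is at most $1$ when $N\ge T^{C/\beta}$. Now apply Lemma \ref{lem:reduce}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
We write the time-limited problem as an MDP on $\X\times[0,1]$, with a clock $u$ that starts at $0$. Let $\chi(u)=\min(1,H(1-u))$. The reward at $((x,u),a)$ is $\chi(u)r(x,a)$. With probability $\chi(u)$ the state $x$ moves according to $p$, and otherwise it stays fixed. The clock moves to $\min(1,u+1/H)$.

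This MDP is $C(L+H)$-Lipschitz. It agrees with the original one for $H$ steps, after which it is frozen and pays nothing. By Proposition \ref{prop:age}, its mean age is at most $H+(1-\gamma)^{-1}$. Theorem \ref{thm:lipschitz} therefore applies with
\[
\log(NT)\le C'H\log^2(eH)\log(1/\eps)\le C'\log^3(1/\eps),
\]
where $C'$ may change between occurrences. The returns of any policy in the two MDPs differ by at most $\gamma^H/(1-\gamma)\le\eps$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We avoid the factor $e^{2\tau\Gamma}$ by showing that the actor stays uniformly close to the optimal path. By Lemma \ref{lem:errors}(3), there is $R=(LM)^C$ with $\|\delta_\lambda\|_\Hh\le R$ and $\erra(R)=\errc(R)=0$. The map $\lambda\mapsto\delta_\lambda$ is bounded in $\Hh$ and pointwise continuous, hence weakly continuous. Thus $P^*_\lambda=\int_0^\lambda\delta_u\,du$ as an integral in $\Hh$.

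Let $y$ be admissible and put $z_t=y_t-P^*_{\lambda(t)}\in\Hh$. Let $m=\lceil(1-\gamma)^{-1}\log(2M^2T)\rceil$, so that $\hat D\le mD+1/T$ by \eqref{eq:Dhat}. Let $\zeta=c_0/m$ for a small constant $c_0\le1/4$. Write $\osc z(x)=\max_az(x,a)-\min_az(x,a)$. Let $t_*$ be the first time at which $\max_x\osc z_t(x)=\zeta$, and let $t_*=T$ if there is no such time.

\emph{Step 1: the gradient points towards the optimum.} Let $t\le t_*$. In the notation of Lemma \ref{lem:transport}, $|\log\eta_a^2|\le\zeta$ at every state. Moving the logits of $\pi$ in the direction $z_t$ changes $B$ at the rate
\[
\sum_as_a\eta_a(\eta_a-1)\Big(\log\eta_a^2-\sum_b\pi_b\log\eta_b^2\Big).
\]
Here $\eta_a(\eta_a-1)\log\eta_a^2\ge(2-C\zeta)(\eta_a-1)^2$ and $|\sum_as_a\eta_a(\eta_a-1)|\le C\zeta$. Also $0\le\sum_b\pi_b\log\eta_b^2\le\sum_bs_b^2(\eta_b^2-1)^2\le CB$. The rate is therefore at least $(2-C\zeta)B\ge\frac54B$. In the same direction, each action probability has logarithmic derivative at most $\zeta$ in absolute value. By Lemma \ref{lem:gap},
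\[
-\langle\nabla F_{\lambda(t)}(y_t),z_t\rangle_\Hh\ge\frac54D(t)-\zeta\hat D(t)\ge D(t)-\frac1T .
\]

\emph{Step 2: the gap stays small.} It follows that, for almost all $t\le t_*$,
\[
\frac12\frac d{dt}\|z_t\|_\Hh^2\le-D(t)+\frac1T+\frac{1+\Lambda R}T\|z_t\|_\Hh .
\]
Let $Z=\max_{t\le t_*}\|z_t\|_\Hh$. Integration shows that both $Z^2/2$ and $\int_0^{t_*}D(t)\,dt$ are at most $1+(1+\Lambda R)Z$. Hence $Z\lesssim R$ and $\int_0^{t_*}D(t)\,dt\lesssim R^2$. Since $\psi\lesssim1/T$, inequality \eqref{eq:main} gives
\begin{equation}\label{eq:small}
D(t)\lesssim\frac{mR^2}T\qquad\text{for }t\le t_* .
\end{equation}

\emph{Step 3: the oscillation never reaches $\zeta$.} Suppose that $\osc z_{t_*}(x)=\zeta$ for some $x$. By \eqref{eq:embed}, $\osc z_{t_*}\ge\zeta/2$ within distance $c\zeta^2/(1+Z)^2$ of $x$. At each such state, some action has $|\eta_a-1|\ge c\zeta$. By \eqref{eq:s}, $1/s_a\le\sqrt K+2M\le3M$, so $B\ge c\zeta^2/M$ at these states. Since $\nu^f\ge(1-\gamma)\rho_0$, the second hypothesis gives $D(t_*)\ge(\kappa mRM)^{-C}$.

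As $m\le CM\log(MT)$, this contradicts \eqref{eq:small} under the stated condition on $T$. Thus $t_*=T$, and \eqref{eq:small} gives $D(T)\le1/2$. Finally, $N\ge T^C$ ensures that $\alpha^{1/8}\ge R$ and that \eqref{eq:Ncond} holds. Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\section{Conclusion}

With an annealed Tsallis bonus, an online neural actor-critic that uses plain gradient steps is consistent on every discounted MDP with finitely many actions and bounded rewards. Its sample complexity is polynomial on broad nonparametric classes. The transport inequality takes the place of the gradient domination conditions used in earlier analyses.

Several questions remain. We do not know whether a polynomial bound holds for all Lipschitz MDPs without a condition on the age, or whether the algorithm can approach the minimax exponents. The proofs use restarts, a finite action set and the NTK scaling, so they do not address feature learning. They also do not cover the $\epsilon$-greedy algorithm of \cite{LSW} on continuous state spaces.

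\appendix

\section{Linearisation of the Networks}\label{app:lin}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Let $E_N$ be the event that $\max_i|w_0^i|\le\log N$ and that, for all $\xi,\xi'$ and $u\ge0$,
\[
|\nabla\Phi(\vartheta_0;\xi)\cdot\nabla\Phi(\vartheta_0;\xi')-A(\xi,\xi')|\le N^{-1/4},\qquad\frac1N\#\{i:|w_0^i\cdot\hat\xi|\le u\}\le u+N^{-1/4}.
\]
Both conditions concern averages over $N/2$ independent Gaussian vectors. Note that $\mathbb P(|w\cdot\hat\xi|\le u)\le u$, because $|\hat\xi|\ge1$. The subgraphs of the functions being averaged are fixed Boolean combinations of polynomial inequalities of bounded degree. These functions therefore form VC-subgraph classes, with envelope $C(1+|w|^2)$. For a VC-subgraph class with a square-integrable envelope, the expected uniform deviation of the empirical mean is $O(N^{-1/2})$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. Markov's inequality and the Gaussian tail bound give $\mathbb P(E_N^c)\le CN^{-1/4}$.

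Write $\vartheta^i=(c^i,w^i)$. Each update satisfies $|\vartheta^i_{j+1}-\vartheta^i_j|\le CN^{-1/2}\|m_j\||\vartheta_j^i|$. On $E_N$, the discrete Gronwall inequality gives
\[
|\vartheta^i_j-\vartheta^i_0|\le CN^{-3/8}\log N\le CN^{-1/4}\qquad\text{for }j\le k .
\]
Let $\vartheta$ lie on a segment $[\vartheta_j,\vartheta_{j+1}]$. The value $\sigma'(w^i\cdot\hat\xi)$ can differ from its initial value only if $|w^i_0\cdot\hat\xi|\le CN^{-1/4}$. This happens for a fraction at most $CN^{-1/4}$ of the units. Hence $|\nabla\Phi(\vartheta;\xi)-\nabla\Phi(\vartheta_0;\xi)|^2\le CN^{-1/4}$. As $|\nabla\Phi(\vartheta_0;\xi)|\le C$, we obtain
\[
|\nabla\Phi(\vartheta;\xi)\cdot\nabla\Phi(\vartheta_j;\xi')-A(\xi,\xi')|\le CN^{-1/8}.
\]
Each $w^i\cdot\hat\xi$ is affine along the segment, so the chain rule holds almost everywhere on it. Integrating the last bound along the segment and against $m_j(d\xi')$ proves the lemma.
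\end{proof}

\section{Approximation by the Neural Tangent Kernel}\label{app:approx}

For $\beta\in(0,1]$, let $[v]_\beta$ be the $\beta$-H\"older seminorm of $v$ in the state variable, maximised over actions.

\begin{lemma}\label{lem:approx}
Let $v$ be a bounded Borel function on $\X\times\A$.
\begin{enumerate}
\item If each $v(\cdot,a)$ has an extension of norm at most $Z$ in $C_b^{d+3}(\R^{d_x})$, then $v\in\Hh$ and $\|v\|_\Hh\le CZ$.
\item If $\|v\|_\infty+[v]_\beta\le Z$ with $Z\ge1$, then $\inf_{\|h\|_\Hh\le R}\|v-h\|_\infty\le CZ^2R^{-\beta/(d+3)}$ for all $R>0$.
\item In all cases, $\inf_{h\in\Hh}\|v-h\|_*=0$.
\end{enumerate}
\end{lemma}

Parts 1 and 2 are non-sharp versions of known estimates \cite{Bach}. We include the short proofs.

\begin{proof}
(1) The kernel $A$ has the feature map $\xi\mapsto(\sigma(w\cdot\hat\xi),\sigma'(w\cdot\hat\xi)\hat\xi)$. Hence the function $\E[g(w)\sigma(w\cdot\hat\xi)]$ lies in $\Hh$, with norm at most $(\E g(w)^2)^{1/2}$.

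Using fixed bump functions, extend $v$ to a function on $\R^d$ that is supported in a fixed ball and has $C^{d+3}$ norm at most $CZ$. Its Fourier transform satisfies $|\hat v(k)|\le CZ(1+|k|)^{-d-3}$. Fourier inversion in polar coordinates gives
\[
v(\xi)=\int_{S^{d-1}}v_u(u\cdot\xi)\,du,\qquad v_u(t)=\operatorname{Re}\int_0^\infty\hat v(su)e^{2\pi ist}s^{d-1}\,ds,\qquad\|v_u\|_{C^2}\le CZ .
\]
Let $\chi$ be a smooth compactly supported function that equals $1$ on all values of $u\cdot\xi$ with $\xi\in\X\times\A$. For such $\xi$,
\[
v(\xi)=\iint(\chi v_u)''(t)\,\sigma(u\cdot\xi-t)\,dt\,du .
\]
For $w=s(u,-t)$ we have $\sigma(u\cdot\xi-t)=\sigma(w\cdot\hat\xi)/s$. Average over $s\in[1,2]$ and change variables to $w$; the Jacobian is $s^d$. This writes $v(\xi)$ as the Lebesgue integral of $\sigma(w\cdot\hat\xi)$ against a function that is bounded by $CZ$ and has fixed compact support. Dividing by the Gaussian density gives a suitable $g$ with $|g|\le CZ$.

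(2) Extend each $v(\cdot,a)$ to $\R^{d_x}$ with the same supremum norm and H\"older seminorm, and mollify at scale $s\le1$. The error is at most $Zs^\beta$. By part 1, the norm in $\Hh$ is at most $CZs^{-d-3}$. If $R\ge CZ$, take $s=(CZ/R)^{1/(d+3)}$. Otherwise take $h=0$.

(3) Let $f^0$ be the uniform policy. Every policy satisfies $p_f\le Kp_{f^0}$. Hence, for every Borel set $S$ and every integer $m\ge0$,
\[
\sup_f\nu^f(S)\le\gamma^m+K^m\nu^{f^0}(S).
\]
By the theorems of Lusin and Tietze, there is a continuous function, bounded by $\|v\|_\infty$, that equals $v$ outside a set of states of arbitrarily small $\nu^{f^0}$-measure. So continuous functions approximate $v$ in $\|\cdot\|_*$. By part 1, $\Hh$ is dense in $C(\X\times\A)$.
\end{proof}

\begin{lemma}\label{lem:errors}
The approximation errors satisfy the following.
\begin{enumerate}
\item For every MDP and fixed $\Lambda$ and $T$, both $\erra(R)$ and $\errc(R)$ tend to zero as $R\to\infty$.
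\item If the MDP is $L$-Lipschitz and $\beta=\frac{1-\gamma}{2\log(eL)}$, then
\[
\erra(R)\lesssim L^2R^{-\beta/(d+3)},\qquad\errc(R)\lesssim L^2T^2R^{-\beta/(d+3)}.
\]
\item Under the first hypothesis of Theorem \ref{thm:smooth}, all the functions $V^f_\lambda$ and $\delta_\lambda$ lie in $\Hh$, with norm at most $(LM)^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The family $\{\delta_\lambda:\lambda\in[0,\Lambda]\}$ is compact in the supremum norm, by Lemma \ref{lem:path}. The family of value functions that defines $\errc$ is totally bounded, by \eqref{eq:lip}, \eqref{eq:embed} and the Arzel\`a--Ascoli theorem. Apply Lemma \ref{lem:approx}(3) to finite nets of these families.

(2) We have $\beta\le1/2$ and $\gamma L^\beta\le\gamma e^{(1-\gamma)/2}\le\sqrt\gamma$. Applying Jensen's inequality to an optimal coupling gives $[\gamma\,pv]_\beta\le\sqrt\gamma\,[v]_\beta$. Let $f=\Soft(P)$. On functions $V$ bounded by $M$, one application of the Bellman map in \eqref{eq:bellman} gives seminorm at most
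\[
C\Lambda L+\sqrt\gamma\,\big([V]_\beta+CM[P]_\beta\big).
\]
Iterating from $V=0$, we obtain $[V^f_\lambda]_\beta\lesssim L+[P]_\beta$. By \eqref{eq:embed}, $[P]_\beta\lesssim T$ when $\|P\|_\Hh\le C_1MT$.

Since $\Omega^*$ is $1$-Lipschitz, the same iteration gives $[V^*_\lambda]_\beta\lesssim L$. Then \eqref{eq:ds} gives $[f^*_\lambda]_\beta\lesssim L$, and iterating the equation for $W_\lambda$ gives $[W_\lambda]_\beta\lesssim L$. By \eqref{eq:delta}, $[\delta_\lambda]_\beta\lesssim L$. Both claims now follow from Lemma \ref{lem:approx}(2).

(3) By their Bellman equations, $V^f_\lambda$, $V^*_\lambda$ and $W_\lambda$ have extensions of $C^{d+3}$ norm at most $2ML$. Formula \eqref{eq:delta} is linear in $W_\lambda$. Its coefficients are functions of $V^*_\lambda$ with bounded derivatives of every order. Hence $\delta_\lambda$ has an extension of $C^{d+3}$ norm at most $(LM)^C$. Apply Lemma \ref{lem:approx}(1).
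\end{proof}

\end{document}
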